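# Spatial decoupling for functional random fields generated by reaction and diffusion, with application to mode estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the curves formed by the time histories, at fixed sites of $\mathbb R^N$, of a reaction–diffusion system with Lipschitz reaction and additive Gaussian noise, white in time and stationary in space. Suppose that the spectral density of the noise is bounded and has a radially nonincreasing minorant with convergent logarithmic integral. Then the curves in well separated regions satisfy a Brascamp–Lieb decoupling inequality whose exponent is controlled by that of the noise, whatever the number and size of the regions. For bounded, radially nonincreasing spectral densities we deduce, in every dimension, that the continuous field of curves is strongly mixing if and only if the noise is. A weaker, size-dependent mixing bound holds for a state-dependent intensity bounded above and below, when the spectral density is also integrable. For additive Matérn noise, under the usual conditions on the law of one curve, the kernel mode estimator is strongly consistent with the bandwidths allowed for independent data.

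**Keywords** Functional random field · Strong mixing · Decoupling inequality · Reaction–diffusion · Spatial mode

## 1 Introduction

Oxygen in a marine sediment diffuses, is consumed by chemical and microbial reactions, and is resupplied irregularly by burrowing animals. A planar optode films this process, so that each pixel carries a curve, the history of the concentration at that place. Dabo-Niang et al. (2010) model these curves as a stationary functional random field. They estimate its mode by a kernel method and use it to compare the heterogeneity of different regions.

Their theorems rest on two hypotheses: strong mixing of the σ-fields generated by whole curves, and a local condition on pairs of curves. Such hypotheses underlie much of spatial nonparametric statistics (Tran 1990; Dabo-Niang and Yao 2013). They are seldom derived from a model and are hard to verify (El Machkouri 2014). For a diffusing substance there is reason to doubt them. The heat kernel has infinite range, and a complete history might allow a very weak distant signal to be recovered exactly. Decay of correlations does not exclude this. The underlying question is whether $n$ pixel histories are worth a fixed fraction of $n$ independent curves.

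In this paper we answer this question for reaction–diffusion systems with Lipschitz reaction and additive Gaussian forcing. The forcing has a bounded spectral density that does not decay too fast (H2 and H3 below). The main result, Theorem 1, is the inequality

$$\mathbf E\prod_{i=1}^nF_i\le\prod_{i=1}^n(\mathbf EF_i^p)^{1/p}\tag{1}$$

for arbitrary nonnegative functionals $F_i$ of the histories in $n$ separated regions. The exponent $p$ is controlled by a simple second-order coefficient of the noise. It depends neither on $n$ nor on the size of the regions, and the nonlinearity need not be small. There are two main consequences.

* For radially nonincreasing spectral densities, the continuous field of histories is strongly mixing, with no factor for the size of the regions, exactly when the noise is. If H3 fails, the histories in any open window determine all the others (Theorem 2).
* When the coefficient of the noise is finite, as for Matérn noise, Chernoff bounds for independent curves hold for the pixel curves with $n$ divided by a constant. The kernel mode estimator then needs no local dependence condition and no extra logarithm in the bandwidth condition (Theorem 4).

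Theorem 3 gives a size-dependent mixing bound for nondegenerate, bounded multiplicative noise with integrable spectral density.

For Gaussian fields, inequalities of type (1) are classical (Guerra et al. 1975; Klein et al. 1982; Chen et al. 2015), as are criteria for strong mixing (Kolmogorov and Rozanov 1960). For processes, (1) is part of the hypermixing condition of Chiyonobu and Kusuoka (1988). Size-independent strong mixing is very demanding when $N\ge2$, since it forces maximal correlations to decay (Bradley 1993); Peyre (2010) obtains such decay for certain Gibbs fields. For nonlinear stochastic heat equations, Chen et al. (2021, 2022) prove spatial ergodicity and central limit theorems for Lipschitz observables, and in the second paper they leave open the conditions for strong mixing, even at one fixed time. We know of no earlier inequality (1), or size-independent mixing bound, for a nonlinear equation of this kind in dimension $N\ge2$.

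The passage from drifts to (1) follows Borell (2000) and Lehec (2014). The new step is a feedback that screens a region from distant forcing at small Cameron–Martin cost. It draws on low-frequency feedback from asymptotic coupling (Hairer 2002), on the increasing frequency cutoffs of Lebeau and Robbiano (1995), here arranged in space rather than time, and on the infinite convolutions of Denjoy–Carleman theory (Hörmander 1983, Sect. 1.3).

Section 2 contains the model and the dependence results. Section 3 gives examples and the application to the mode. Section 4 concludes.

## 2 Spatial dependence of the histories

Fix integers $N,q\ge1$ and $T>0$. The concentrations $u(t,x)\in\mathbb R^q$ solve

$$\partial_tu=D\Delta u+b(u)+\dot W\quad\text{on }(0,T]\times\mathbb R^N,\qquad u(0,\cdot)=u_0\in\mathbb R^q.\tag{2}$$

The components of $W$ are independent centered Gaussian noises, each with covariance

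$$\mathbf E\,W_t(\phi)W_s(\phi')=\min(s,t)\int\hat\phi\,\overline{\hat\phi'}\,g\,d\xi .$$

Here the Fourier transform is unitary and $g$ is the spectral density. We write $\Lambda$ for the covariance kernel, so that convolution with $\Lambda$ is the Fourier multiplier $g$. The curve at site $x$ is

$$X_x=(u(t,x),\ 0\le t\le T).$$

Throughout, $\|\cdot\|$ is the norm of $L^2(\mathbb R^N)$, and scalar operators act on vectors componentwise. The positive constants $c,C$ may change from line to line.

### 2.1 Assumptions

*H1* – $D$ is diagonal with positive entries, and $b$ is Lipschitz. We fix $L\in\mathbb R$ such that $\langle D^{-1}(b(y)-b(y')),y-y'\rangle\le L|y-y'|^2$ for all $y,y'$.

*H2* – $g$ is even, positive and bounded, and $\int g(\xi)(1+|\xi|)^{-a}d\xi<\infty$ for some $a<2$.

*H3* – $g(\xi)\ge c\,e^{-\Theta(|\xi|)}$ for a nondecreasing $\Theta:[0,\infty)\to[0,\infty)$ with

$$\int_1^\infty\frac{\Theta(t)}{t^2}\,dt<\infty .$$

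The following facts are standard under H1 and H2 (Peszat and Zabczyk 1997; Sanz-Solé and Sarrà 2002). The Gaussian field $Z_t=\int_0^te^{(t-s)D\Delta}dW_s$ is continuous and belongs to

$$\mathbb L=C\big([0,T];L^2(e^{-|x|}dx)^q\big).$$

The solution of (2) is the unique element of $\mathbb L$ satisfying, path by path,

$$u_t=u_0+\int_0^te^{(t-s)D\Delta}b(u_s)\,ds+Z_t .\tag{3}$$

It is continuous, stationary in $x$, and has bounded second moments.

The Cameron–Martin space of one noise component is the space $H$ of real functions with

$$\|f\|_H^2=\int|\hat f|^2/g\,d\xi<\infty .$$

Since $g$ is bounded, $\|f\|\le C\|f\|_H$.

### 2.2 Dependency conditions

#### 2.2.1 Mixing and decoupling coefficients

Let $\mathcal F_A$ be the σ-field generated by the curves $X_x$, $x\in A$. For open $O$, let $\mathcal G_O$ be generated by the $W_t(\phi)$ with $t\le T$ and $\phi\in C_c^\infty(O)$. All σ-fields are completed. The weak form of (2) expresses $W_t(\phi)$ through the values of $u$ on the support of $\phi$, so

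$$\mathcal G_O\subset\mathcal F_O.\tag{4}$$

Call sets *$r$-separated* if their mutual distances exceed $r$. We use the following coefficients.

* $\alpha(r)$ is the supremum, over $r$-separated open sets $A,B$, of $\alpha(\mathcal F_A,\mathcal F_B)=\sup|\mathbf P(U\cap V)-\mathbf P(U)\mathbf P(V)|$, where $U\in\mathcal F_A$ and $V\in\mathcal F_B$. Replacing $\mathcal F$ by $\mathcal G$ defines $\alpha_W(r)$.
* $\rho(r)$ is the supremum, over the same sets, of the maximal correlation between $L^2(\mathcal F_A)$ and $L^2(\mathcal F_B)$.
* $p(r)\in[1,\infty]$ is the least $p$ such that (1) holds for all $n$, all $r$-separated open sets $A_1,\dots,A_n$, and all nonnegative $\mathcal F_{A_i}$-measurable $F_i$.
* $\gamma(r)\in[1,\infty]$ is the least constant such that, for all real test functions with $r$-separated supports,

$$\int\Big|\sum_i\hat\phi_i\Big|^2g\,d\xi\le\gamma(r)\sum_i\int|\hat\phi_i|^2g\,d\xi .$$

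Thus $\gamma$ only compares the variance of a sum of linear functionals of the noise with the sum of their variances.

Finitely many $r$-separated sets have $r$-separated open neighborhoods, so sets of pixels are covered by these definitions. The sets may be unbounded and interlaced. We say that the field is *strongly mixing* if $\alpha(r)\to0$. On the lattice this gives the strongest form, $\chi\equiv1$, of the mixing condition of Dabo-Niang et al. (2010).

Take $F_i=1+\epsilon Y_i$ in (1), with $Y_1,Y_2$ bounded, centered and of unit variance. Expanding to order $\epsilon^2$ gives $\mathbf EY_1Y_2\le p-1$. Together with (4), this yields

$$\alpha_W(r)\le\alpha(r)\le\rho(r)\le p(r)-1.\tag{5}$$

#### 2.2.2 Local dependence

The usual local condition asks for a joint density of two curves with respect to a product measure. Such a density would make their joint law absolutely continuous with respect to the product of the marginals. In our model this typically fails.

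**Proposition 1** *Assume H1 and H2, with $g$ integrable. If $\Lambda(x-y)\ne0$, the law of $(X_x,X_y)$ is singular with respect to the product of its marginals.*

*Proof* Consider the first component in (3), and write $Z=W+(Z-W)$. Over a time increment of length $\tau$, the increment of $(Z-W)(x)$ has variance at most

$$C\tau\int\min(1,\tau|\xi|^2)\,g\,d\xi=o(\tau).$$

The heat kernels at times $s$ and $s+\tau$ differ by at most $C\min(1,\tau/s)$ in $L^1$. Hence the increment of the reaction term has $L^2(\mathbf P)$ norm $O(\tau\log(1/\tau))$. Both bounds are uniform in time.

By the Cauchy–Schwarz inequality, the sum of products of increments of the two curves over a fine uniform grid therefore converges in probability to the covariation $T\Lambda(x-y)$ of $W(x)$ and $W(y)$. For independent curves with the same marginals it converges to $0$. Along a subsequence both limits are almost sure. □

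So the curves cannot in general be coupled exactly with independent ones, however distant the sites are.

### 2.3 A decoupling result

**Theorem 1** *Under H1–H3 there are constants $r_0,c,C>0$ such that, for $r\ge r_0$,*

$$\gamma(r)\le p(r)\le\big(1+Ce^{-cr^2}\big)\,\gamma(r/2).\tag{6}$$

*If $L<0$, the upper bound also holds with $e^{-cr}$ in place of $e^{-cr^2}$ and with constants independent of $T$.*

We first construct the feedback. The function $\sigma$ in the lemma equals $1$ in Theorem 1 and is needed only for Theorem 3.

**Lemma 1** *Assume H2 and H3, and fix $\kappa\ge1$. There are $\ell,c_0>0$ with the following property. Let $S\subset\mathbb R^N$ be nonempty, let $d=\operatorname{dist}(\cdot,S)$, and let $\lambda\ge0$ and $\delta>0$. Then there exist a locally Lipschitz function $m\ge\delta$, with $|\nabla m|/m$ bounded, and a bounded linear operator $\mathcal K:L^2\to H$ such that:*

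*(a) $m=\delta$ on $S$, while $m\ge e^{\lambda(d-\ell)}$ and $|\nabla m|\le\lambda m$ on $\{d>\ell\}$;*

*(b) for every $v\in W^{1,2}(\mathbb R^N)$ and every measurable $\sigma:\mathbb R^N\to[1,\kappa]$,*

$$\int\nabla v\cdot\nabla\frac v{m^2}+\int\sigma\,(\mathcal Kv)\frac v{m^2}\ \ge\ c_0\|\mathcal Kv\|_H^2+\frac12\Big\|\nabla\frac vm\Big\|^2-\lambda^2\Big\|\frac vm\Big\|^2.\tag{7}$$

*Proof* *Frequencies.* Put $\tilde\Theta(t)=\Theta(t)-\Theta(1)+\sqrt t$, and let $t_k=\sup\{t:\tilde\Theta(t)\le k\}$ for $k\ge1$. Then $1\le t_k\le k^2$ and $t_k\uparrow\infty$. Moreover,

$$1/g(\xi)\le Ce^k\qquad\text{for }|\xi|<t_k.\tag{8}$$

Since $t_k<t$ implies $k<\tilde\Theta(t)$, H3 gives

$$\sum_k\frac1{t_k}=\int_1^\infty\#\{k:t_k<t\}\,\frac{dt}{t^2}\le\int_1^\infty\frac{\tilde\Theta(t)}{t^2}\,dt<\infty .$$

Fix a smooth probability density $\theta$ supported in the unit ball, and set

$$\mu_k=\frac{t_k}{e\sqrt N(1+3\kappa)},\qquad a_k=\frac{e\|\nabla\theta\|_{L^1}}{\mu_k},\qquad s_k=\sum_{i>k}a_i,\qquad \ell=2s_0<\infty .$$

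*The weight.* Let $\theta_k=a_k^{-N}\theta(\cdot/a_k)$. For $k\ge0$ define

$$\eta_k=\mathbf 1_{\{d>s_k\}}*\theta_{k+1}*\theta_{k+2}*\cdots .$$

The infinite convolution of the $\theta_i$, $i>k$, is a probability density supported in the ball of radius $s_k$. Hence $0\le\eta_k\le1$, with $\eta_k=0$ on $S$ and $\eta_k=1$ on $\{d>\ell\}$. Also,

$$\mathbf 1_{\{d>s_k\}}*|\nabla\theta_{k+1}|\le e^{-1}\mu_{k+1}\mathbf 1_{\{d>s_{k+1}\}}.$$

This gives the first bound below. The second follows by placing one derivative on each of the first $n$ factors:

$$|\nabla\eta_k|\le e^{-1}\mu_{k+1}\eta_{k+1},\qquad\|\partial_j^n\eta_k\|_\infty\le\mu_{k+n}^n.\tag{9}$$

Define

$$m_{-1}=\delta,\qquad m_0=\eta_0e^{\lambda(d-\ell)_+},\qquad m_k=e^{-k}\eta_k\ \ (k\ge1),\qquad m^2=\sum_{k\ge-1}m_k^2 .$$

By (9), $|\nabla m_k|\le\mu_{k+1}m_{k+1}$ for $k\ge1$. The same holds for $k=0$ almost everywhere on $\{d\le\ell\}$. On $\{d>\ell\}$ only $m_0$ varies, and $|\nabla m_0|\le\lambda m_0$. Therefore

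$$|\nabla m|^2\le\sum_{k\ge-1}|\nabla m_k|^2\le\lambda^2m^2+\sum_{k\ge1}\mu_k^2m_k^2.\tag{10}$$

The last series is bounded because $\mu_k\le k^2$. This proves (a) and the boundedness of $|\nabla m|/m$.

*The feedback and its cost.* Given $v$, put $y=v/m^2$ and $z_k=m_ky$. Let $\Pi_k$ be the Fourier projection on $\{|\xi|\le3\kappa\mu_k\}$, and define

$$\mathcal Kv=3\sum_{k\ge1}\mu_k^2\,m_k\Pi_kz_k,\qquad\Sigma_0=\sum_{k\ge1}\mu_k^2\|z_k\|^2 .$$

For $w$ in the range of $\Pi_k$, Leibniz's rule and (9) give

$$\|\partial_j^n(\eta_kw)\|\le\big((1+3\kappa)\mu_{k+n}\big)^n\|w\|=\Big(\frac{t_{k+n}}{e\sqrt N}\Big)^n\|w\|.$$

If $|\xi|\ge t_{k+n}$, some coordinate satisfies $|\xi_j|\ge t_{k+n}/\sqrt N$. So

$$\int_{|\xi|\ge t_{k+n}}|\widehat{\eta_kw}|^2\,d\xi\le Ne^{-2n}\|w\|^2 .$$

Apply (8) on the ball $\{|\xi|<t_k\}$ and on each shell $\{t_{k+n}\le|\xi|<t_{k+n+1}\}$. We obtain

$$\|\eta_kw\|_H^2\le C\Big(e^k+\sum_{n\ge0}e^{k+n+1}e^{-2n}\Big)\|w\|^2\le Ce^k\|w\|^2 .$$

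Consequently

$$\|\mathcal Kv\|_H\le C\sum_{k\ge1}\mu_k^2e^{-k/2}\|z_k\|\le C\,\Sigma_0^{1/2},\tag{11}$$

with $C$ independent of $S$, $\lambda$ and $\delta$. Since $\Sigma_0\le C\delta^{-4}\|v\|^2$, the operator $\mathcal K$ is bounded.

*Coercivity.* From $v=\sum_km_k^2y$ we get the pointwise identity

$$\nabla v\cdot\nabla y=\sum_{k\ge-1}\big(|\nabla z_k|^2-y^2|\nabla m_k|^2\big).$$

By (10), the sum $\Sigma_1=\sum_{k\ge-1}\|\nabla z_k\|^2$ is finite, and

$$\int\nabla v\cdot\nabla y\ge\Sigma_1-\Sigma_0-\lambda^2\|v/m\|^2 .$$

Next, $\|z_k-\Pi_kz_k\|\le\|\nabla z_k\|/(3\kappa\mu_k)$. Hence

$$\int\sigma(\mathcal Kv)y=3\sum_{k\ge1}\mu_k^2\int\sigma z_k\Pi_kz_k\ge3\Sigma_0-\sum_{k\ge1}\mu_k\|z_k\|\|\nabla z_k\|\ge\tfrac52\Sigma_0-\tfrac12\Sigma_1 .$$

Finally, $|v|/m=(\sum_kz_k^2)^{1/2}$, so $\|\nabla(v/m)\|^2\le\Sigma_1$. Adding the last two displays and using (11) proves (7). □

*Proof of Theorem 1* For the lower bound, take $F_i=\exp W_T(\phi_i)$ in (1), using one component of $W$. This is allowed by (4), and gives exactly the inequality defining $\gamma(r)$, with constant $p$.

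For the upper bound, assume that $\gamma=\gamma(r/2)$ is finite and that $r>\max(1,8\ell)$, where $\ell$ comes from Lemma 1 with $\kappa=1$. Let $A_1,\dots,A_n$ be nonempty $r$-separated open sets.

*Step 1: the variational formula.* A *drift* is a predictable $H^q$-valued process $h$ whose energy $[h]^2=\int_0^T\|h_t\|_H^2dt$ has finite mean. Let $u^h$ solve (2) with $h$ added to the right side. For bounded Borel $f:\mathbb L\to\mathbb R$,

$$\log\mathbf Ee^{f(u)}=\sup_h\mathbf E\Big(f(u^h)-\tfrac12[h]^2\Big).\tag{12}$$

This is the formula of Boué and Dupuis (1998), in the infinite-dimensional form of Budhiraja and Dupuis (2000). Their statement concerns a bounded Borel functional of the path $W$, evaluated at $W+\int_0^\cdot h$. It applies here because, as a distribution,

$$Z_t=W_t+\int_0^tD\Delta e^{(t-s)D\Delta}W_s\,ds .$$

By (3), $u$ is thus a Borel function of the path $W$, and the shifted path gives $u^h$.

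Since $u$ is continuous, $\mathcal F_{A_i}$ is generated by the restriction of $u$ to $A_i$, viewed in $C([0,T];L^2(A_i,e^{-|x|}dx)^q)$. By approximation, it suffices to prove (1) for $F_i=e^{f_i(u)}$, where $f_i$ is a bounded continuous function of this restriction.

Fix a drift $h$. We shall find drifts $h_i$ that reproduce $u^h$ on $A_i$ to arbitrary accuracy, with total energy at most $p[h]^2$.

*Step 2: splitting the drift.* Let $d_i=\operatorname{dist}(\cdot,A_i)$, $s=r/4$ and $O_i=\{d_i<s\}$. The $O_i$ are $r/2$-separated. Let $P_i$ be the orthogonal projection of $H$ on the closure of $\{\Lambda*\phi:\phi\in C_c^\infty(O_i)\}$.

For $w\in H$ we have $\langle w,\Lambda*\phi\rangle_H=\int w\phi$. Hence $k_i=P_ih-h$ vanishes on $O_i$. Also $\|\Lambda*\phi\|_H^2=\int|\hat\phi|^2g$, so the definition of $\gamma$ gives

$$\sum_i\|P_iw\|_H^2=\Big\langle w,\sum_iP_iw\Big\rangle_H\le\|w\|_H\Big(\gamma\sum_i\|P_iw\|_H^2\Big)^{1/2}.$$

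It follows that

$$\sum_i[P_ih]^2\le\gamma[h]^2.\tag{13}$$

*Step 3: screening.* Apply Lemma 1 with $S=A_i$, obtaining $m$ and $\mathcal K$. The parameter $\lambda$ will be chosen below. Solve, path by path,

$$\partial_tv=D\Delta v+b(u^h+v)-b(u^h)+k_i-D\mathcal Kv,\qquad v_0=0 .$$

The lower-order terms are globally Lipschitz on $L^2$, and $k_i\in L^2([0,T]\times\mathbb R^N)$. So there is a unique solution in $C([0,T];L^2)\cap L^2(0,T;W^{1,2})$, and Picard iteration shows that it is adapted. Put

$$\zeta_i=-D\mathcal Kv,\qquad h_i=P_ih+\zeta_i .$$

By uniqueness, $u^{h_i}=u^h+v$.

The function $1/m$ is bounded and Lipschitz, so we may test the equation with $D^{-1}v/m^2$. By (7) and H1, for any $\epsilon>0$,

$$\frac12\frac d{dt}\Big\|D^{-1/2}\frac vm\Big\|^2+c_0\|\mathcal Kv\|_H^2\le(\lambda^2+L+\epsilon)\Big\|\frac vm\Big\|^2+C_\epsilon\Big\|\frac{k_i}m\Big\|^2.\tag{14}$$

Outside $O_i$ we have $d_i\ge s>2\ell$, so $m^{-2}\le e^{-\lambda d_i}$ there. Gronwall's lemma with $\epsilon=1$ gives

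$$\sup_t\|v_t/m\|^2+[\zeta_i]^2\le Ce^{C_1\lambda^2}\int_0^T\!\!\int_{\{d_i\ge s\}}e^{-\lambda d_i}|k_i|^2,$$

where $C$ and $C_1$ do not depend on $A_i$, $\lambda$, $\delta$ or $h$. Choose $\lambda=s/(2C_1)$. Then

$$\sup_t\|v_t/m\|^2+[\zeta_i]^2\le C\int_0^T\!\!\int w_i|k_i|^2,\qquad w_i=e^{-\lambda d_i/2}\mathbf 1_{\{d_i\ge s\}}.\tag{15}$$

If $L<0$, we may instead take $\lambda^2=\epsilon=|L|/2$. The first term on the right of (14) then vanishes, and (15) holds with $C$ independent of $T$.

By (15), $h_i$ is a drift. Since $m=\delta$ on $A_i$,

$$\sup_t\|u_t^{h_i}-u_t^h\|_{L^2(A_i)}\le C\delta[h].\tag{16}$$

*Step 4: summing the costs.* The $A_i$ are $1$-separated. So, for any $x$ and $j\ge1$, at most $Cj^N$ indices satisfy $d_i(x)\le j$. Since $\lambda$ is bounded below,

$$\sum_iw_i\le e^{-\lambda s/4}\sum_ie^{-\lambda d_i/4}\le Ce^{-\lambda s/4}.$$

Now use $|k_i|^2\le2|h|^2+2|P_ih|^2$ in (15), together with $\|\cdot\|\le C\|\cdot\|_H$, (13) and $\gamma\ge1$. This gives

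$$\sum_i[\zeta_i]^2\le Ce^{-\lambda s/4}\gamma[h]^2 .$$

By Minkowski's inequality and (13), uniformly in $\delta$,

$$\sum_i[h_i]^2\le p\,[h]^2,\qquad p=\big(1+Ce^{-\lambda s/8}\big)^2\gamma.\tag{17}$$

*Step 5: conclusion.* Apply (12) to $pf_i$ with the drift $h_i$, and sum over $i$. By (17),

$$\sum_i\frac1p\log\mathbf Ee^{pf_i(u)}\ge\mathbf E\Big(\sum_if_i(u^{h_i})-\tfrac12[h]^2\Big).$$

Let $\delta\to0$. By (16) and dominated convergence, each $u^{h_i}$ may be replaced by $u^h$. Taking the supremum over $h$ and using (12) again, the right side becomes $\log\mathbf E\prod_iF_i$. This is (1).

Finally, $\lambda s$ is a constant multiple of $r^2$ for the first choice of $\lambda$, and of $r$ for the second. □

The next result shows that H3 is the exact threshold among radially nonincreasing spectral densities.

**Theorem 2** *Assume H1 and H2, and let $g(\xi)=c\,e^{-\Theta(|\xi|)}$ with $\Theta\ge0$ nondecreasing.*

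*(i) If $\int_1^\infty\Theta(t)t^{-2}dt=\infty$, then $\mathcal F_O=\mathcal G_O=\mathcal F_{\mathbb R^N}$ for every nonempty open set $O$. For every $r$, we have $\alpha(r)=\alpha_W(r)=1/4$ and $p(r)=\gamma(r)=\infty$.*

*(ii) In all cases, the following are equivalent as $r\to\infty$:*

$$\alpha_W(r)\to0,\qquad\gamma(r)\to1,\qquad p(r)\to1,\qquad\rho(r)\to0,\qquad\alpha(r)\to0 .$$

*Proof* (i) We use the Levinson–Beurling theorem (Koosis 1988, Chap. VII). It states that a finite complex measure $\nu$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and

$$\int_1^\infty t^{-2}\log|\nu|\big([t,\infty)\big)\,dt=-\infty .$$

Let $w\in H$ vanish on $O$. If $\phi$ is a test function supported close enough to the origin, $F=w*\phi$ vanishes on a ball. By the Cauchy–Schwarz inequality,

$$\int|\hat F|\,e^{\Theta(|\xi|)/2}d\xi\le C\|w\|_H\|\phi\|.$$

The restriction of $F$ to any line through the center of the ball is therefore the Fourier transform of a measure $\nu$ with $|\nu|([t,\infty))\le Ce^{-\Theta(t)/2}$. So $F$ vanishes on every such line. Letting $\phi$ approximate the identity gives $w=0$.

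It follows that $\{\Lambda*\phi:\phi\in C_c^\infty(O)\}$ is dense in $H$. Every $W_t(\phi')$ is then an $L^2(\mathbf P)$ limit of variables $W_t(\phi)$ with $\phi\in C_c^\infty(O)$. Hence $\mathcal G_O=\mathcal G_{\mathbb R^N}\supset\mathcal F_{\mathbb R^N}$. With (4), this gives the equality of the σ-fields, and so $\alpha=\alpha_W=1/4$.

Approximating one fixed test function from each of $n$ separated balls shows that $\gamma(r)\ge n$ for all $n$. The bound $p\ge\gamma$ was proved without H3, so $p(r)=\infty$ too.

(ii) If the integral diverges, all five properties fail by (i). Otherwise H3 holds, and by (5) and (6) it remains to show that $\alpha_W\to0$ implies $\gamma\to1$. We use the classical arguments of Kolmogorov and Rozanov (1960) and Bradley (1992).

Suppose that $\epsilon=2\pi\alpha_W(r)<1$. Split test functions $\phi_i$ with $r$-separated supports into two groups, and let $U,V$ be the corresponding sums of $W_T(\phi_i)$, for one component of $W$. If both are nonzero, their correlation $\varrho$ satisfies

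$$\mathbf P(U>0,V>0)-\frac14=\frac{\arcsin\varrho}{2\pi},$$

so $|\varrho|\le\epsilon$. In all cases, therefore,

$$\operatorname{Var}(U+V)\le\frac{1+\epsilon}{1-\epsilon}\operatorname{Var}(U-V).$$

Averaging over all splittings gives $\gamma(r)\le(1+\epsilon)/(1-\epsilon)$. □

**Remark 1** The negative statement (i) concerns open windows. It does not assert that a discrete set of pixels determines the field. The upper bounds apply to pixels and windows alike, and in particular to the profile $u(t,\cdot)$ at any fixed time.

The same feedback also handles a noise intensity that depends on the concentrations, at the price of a size factor.

**Theorem 3** (State-dependent noise) *Assume H1–H3, with $g$ integrable. Replace $\dot W$ in (2) by $\sigma(u)\dot W$, where $\sigma:\mathbb R^q\to[1,\kappa]$ is Lipschitz. There are $r_0,c,C>0$ such that, whenever $A$ is covered by $n$ unit balls and $\operatorname{dist}(A,B)\ge r\ge r_0$,*

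$$\alpha(\mathcal F_A,\mathcal F_B)\le\alpha_W(r/4)+C\sqrt n\,e^{-cr^2}.$$

*Proof* Since $g$ is integrable, $H$ embeds in $L^\infty$. Also, multiplication by $f$ is Hilbert–Schmidt from $H$ to $L^2$, with norm $\Lambda(0)^{1/2}\|f\|$, and likewise for weighted $L^2$ spaces. So the equation has Lipschitz coefficients in $L^2(e^{-|x|}dx)$, and its solution in $\mathbb L$ is unique, both pathwise and in law. It has a continuous version (Sanz-Solé and Sarrà 2002).

*The target.* Let $d=\operatorname{dist}(\cdot,A)$, and put

$$O_1=\{d<r/3\},\qquad O_2=\{d>2r/3\},\qquad M=(O_1\cup O_2)^c .$$

Let $u^j$ solve the equation with noise term $\mathbf 1_{O_j}\sigma(u^j)\dot W$. By Picard iteration, $u^j$ is $\mathcal G_{O_j}$-measurable and has second moments bounded independently of $A$ and $r$.

Put $\eta=\mathbf 1_{\{d<r/2\}}*\theta$ and $\bar u=\eta u^1+(1-\eta)u^2$. For large $r$ we have $\bar u=u^j$ on $O_j$, and

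$$d\bar u=\big(D\Delta\bar u+b(\bar u)+R_0+\operatorname{div}R_1\big)dt+\big(\sigma(\bar u)+R_2\big)dW,$$

where

$$R_0=D(u^1-u^2)\Delta\eta+\eta b(u^1)+(1-\eta)b(u^2)-b(\bar u),$$

$$R_1=-2D(u^1-u^2)\otimes\nabla\eta,\qquad R_2=-\sigma(\bar u)\mathbf 1_M .$$

The $R_j$ have bounded second moments. They vanish outside $M$, whose volume is at most $Cnr^N$.

*Screening.* Apply Lemma 1 to $S=\{d<1\}\cup\{d>r-1\}$. For large $r$, part (a) gives $m^{-2}\le e^{-\lambda r/4}$ and $|\nabla m|\le\lambda m$ on $M$. Solve in $L^2$, with $v_0=0$,

$$\begin{aligned}dv={}&\big(D\Delta v+b(\bar u+v)-b(\bar u)-\sigma(\bar u+v)D\mathcal Kv-R_0-\operatorname{div}R_1\big)dt\\&+\big(\sigma(\bar u+v)-\sigma(\bar u)-R_2\big)dW .\end{aligned}$$

Because $\mathcal K$ maps $L^2$ boundedly into $L^2\cap L^\infty$, the nonlinear coefficients are Lipschitz on bounded sets and grow at most linearly. So there is a unique variational solution, and Itô's formula applies to $\|D^{-1/2}v/m\|^2$ (Liu and Röckner 2015, Chaps. 4 and 5).

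We argue as for (14), now using (7) with the function $\sigma(\bar u+v)$. There are two additional terms. The Itô correction is at most $C(\|v/m\|^2+\|R_2/m\|^2)$. The divergence term is at most

$$C\|R_1/m\|\big(\|\nabla(v/m)\|+\lambda\|v/m\|\big),$$

and its gradient part is absorbed by (7). With $h=-D\mathcal Kv$, Gronwall's lemma gives

$$\sup_t\mathbf E\|v_t/m\|^2+\mathbf E[h]^2\le Cnr^Ne^{C_1\lambda^2-\lambda r/4}.$$

For $\lambda=r/(8C_1)$ the right side is at most $J=Cne^{-cr^2}$, uniformly in $\delta$.

*Change of measure.* The process $w=\bar u+v$ solves the original equation with $W$ replaced by $W+\int_0^\cdot h$. Stop $h$ when its accumulated energy reaches $j$, and let $w^{(j)}$ be the solution with the stopped drift.

By Girsanov's theorem, $w^{(j)}$ has the law of $u$ under a measure $\mathbf Q$ with $\mathbf E\log(d\mathbf P/d\mathbf Q)\le J/2$. By Pinsker's inequality, the laws of $w^{(j)}$ and $u$ under $\mathbf P$ are within $\sqrt J/2$ in total variation. Since $\mathbf P(w^{(j)}\ne w)\le J/j$, the same bound holds for $w$.

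As $\delta\to0$, we have $w-\bar u\to0$ in $L^2(\Omega\times[0,T]\times S)$. Total variation is lower semicontinuous under weak convergence. Hence the laws of $u|_S$ and $\bar u|_S$ are within $\sqrt J/2$.

The two open parts of $S$ contain $A$ and $B$. On them, $\bar u$ equals $u^1$ and $u^2$ respectively. Thus

$$\alpha(\mathcal F_A,\mathcal F_B)\le\alpha(\mathcal G_{O_1},\mathcal G_{O_2})+\tfrac32\sqrt J .$$

Since $O_1$ and $O_2$ are $r/4$-separated, the theorem follows. □

## 3 Some applications of the decoupling inequality

### 3.1 Mixing for usual covariance models

**Corollary 1** *Assume H1, and let $u$ solve (2).*

*(a) For the Matérn density $g=(1+|\xi|^2)^{-\nu}$ with $\nu>\max(0,N/2-1)$, and for large $r$,*

$$\alpha(r)\le\rho(r)\le p(r)-1\le Ce^{-cr}.$$

*If $L<0$, the constants do not depend on $T$.*

*(b) If H2 and H3 hold and $\Lambda$ has compact support, then $p(r)-1\le Ce^{-cr^2}$ for large $r$.*

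*(c) For $g=\exp(-|\xi|^a)$ with $a>0$, the continuous field of histories is strongly mixing if and only if $a<1$.*

*Proof* Let $\eta$ be smooth, even, supported in the unit ball and equal to $1$ near the origin. Let $g_r$ be the multiplier of the kernel $\Lambda\,\eta(\cdot/r)$. Test functions with $r$-separated supports are orthogonal for this kernel. Hence

$$|g_r/g-1|\le\epsilon<1\quad\Longrightarrow\quad\gamma(r)\le\frac{1+\epsilon}{1-\epsilon}.$$

In (a), $\Lambda$ and all its derivatives decay exponentially away from the origin. The derivatives of $\Lambda(1-\eta(\cdot/r))$ up to order $2\lceil\nu\rceil$ thus have $L^1$ norm at most $Ce^{-cr}$. This gives $|g-g_r|\le Ce^{-cr}g$.

In (b), $\gamma(r)=1$ for large $r$.

In (c) with $a<1$, choose $\eta$ in a Gevrey class, so that $\eta(x)=\int e^{ix\cdot y}k(y)\,dy$ with $|k(y)|\le Ce^{-|y|^{a'}}$ for some $a'\in(a,1)$. Then $g_r(\xi)=\int g(\xi-y/r)k(y)\,dy$ and $\int k=1$. Therefore

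$$|g_r/g-1|\le\int\big(e^{|y/r|^a}-1\big)|k(y)|\,dy=O(r^{-a}).$$

In these three cases, apply (5) and Theorem 1. For $a\ge1$, apply Theorem 2(i). □

A simple model for oxygen has $N=2$, $q=1$ and

$$b(y)=a\,(y_w-y)-\frac{R\,y_+}{k+y_+},\qquad a,R,k>0 .$$

The first term is exchange with the overlying water through irrigation (Boudreau 1984), and the second is Michaelis–Menten consumption. Here we can take $L=-a/D<0$. With Matérn forcing, the pixel histories are therefore geometrically strongly mixing, uniformly in the length of the record. When $\nu>1$, Proposition 1 shows that no two of them have a joint density, because $\Lambda>0$ everywhere.

With the squared exponential covariance, on the other hand, any open window determines the whole field.

### 3.2 The spatial mode

Let $u$ solve (2), and observe the curves at the pixels $\mathbf i\in\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$. Put $\hat{\mathbf n}=n_1\cdots n_N$.

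Let $d$ be a measurable semi-metric on $C([0,T];\mathbb R^q)$ satisfying the triangle inequality, and let $K:[0,\infty)\to[0,1]$ be Lipschitz with compact support. The estimator of Dabo-Niang et al. (2010) has the form

$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}a_{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K\big(d(X_{\mathbf i},x)/h_{\mathbf n}\big),$$

where $a_{\mathbf n}>0$ plays the role of the probability of a ball of radius $h_{\mathbf n}$. Set

$$\epsilon_{\mathbf n}=\Big(\frac{\log\hat{\mathbf n}}{\hat{\mathbf n}a_{\mathbf n}}\Big)^{1/2}.$$

Let $\hat\omega_{\mathbf n}$ maximize $f_{\mathbf n}$, up to $\epsilon_{\mathbf n}$, over a set $\mathcal C$ of curves. We use the usual conditions for independent data. None of them involves the joint law of two curves.

*M1* – $B_{\mathbf n}=\sup_{\mathcal C}|\mathbf Ef_{\mathbf n}-f|\to0$ for a bounded function $f$. There is $\omega\in\mathcal C$ with $\sup\{f(x):x\in\mathcal C,\ d(x,\omega)\ge\epsilon\}<f(\omega)=\sup_{\mathcal C}f$ for every $\epsilon>0$.

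*M2* – For some $\beta$, the set $\mathcal C$ is covered by at most $\hat{\mathbf n}^\beta$ balls of radius $h_{\mathbf n}a_{\mathbf n}\epsilon_{\mathbf n}$ centered in $\mathcal C$.

*M3* – $\hat{\mathbf n}a_{\mathbf n}/\log\hat{\mathbf n}\to\infty$.

**Theorem 4** *Assume H1–H3, and suppose that $\gamma(r)<\infty$ for some $r$.*

*(i) There is $p_*<\infty$ such that (1) holds with exponent $p_*$ for functions of the curves at any distinct pixels of $\mathbb Z^N$. In particular, if $F$ is measurable with values in $[0,1]$ and $\mu=\mathbf EF(X_0)$, then for every $\epsilon>0$,*

$$\mathbf P\Big(\Big|\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}F(X_{\mathbf i})-\mu\Big|\ge\epsilon\Big)\le2\exp\Big(-\frac{\hat{\mathbf n}}{p_*}\cdot\frac{\epsilon^2}{2\mu+2\epsilon/3}\Big).\tag{18}$$

*(ii) Under M1–M3, almost surely as $\mathbf n\to\infty$,*

$$\sup_{\mathcal C}|f_{\mathbf n}-f|=O(B_{\mathbf n}+\epsilon_{\mathbf n})\qquad\text{and}\qquad d(\hat\omega_{\mathbf n},\omega)\to0 .$$

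*Proof* (i) Since $\gamma$ is nonincreasing, Theorem 1 gives an integer $j\ge2$ with $p(j-1)<\infty$. Split $\mathbb Z^N$ into its $j^N$ classes modulo $j$. Apply Hölder's inequality between the classes, and (1) within each class. This gives $p_*=j^Np(j-1)$.

By stationarity, for every real $t$,

$$\mathbf E\exp\Big(\frac t{p_*}\sum_{\mathbf i}\big(F(X_{\mathbf i})-\mu\big)\Big)\le\Big(\mathbf Ee^{t(F(X_0)-\mu)}\Big)^{\hat{\mathbf n}/p_*}.$$

So the Chernoff bound for independent curves holds with its exponent divided by $p_*$. Bernstein's estimate of that exponent, with $\operatorname{Var}F(X_0)\le\mu$, gives (18).

(ii) At a center $x$ of the cover, apply (18) to $F=K(d(\cdot,x)/h_{\mathbf n})$ with $\epsilon=\tau a_{\mathbf n}\epsilon_{\mathbf n}$. Here $\mu\le Ca_{\mathbf n}$ by M1, and $\epsilon_{\mathbf n}\to0$ by M3. Hence, for fixed $\tau$ and large $\mathbf n$,

$$\mathbf P\big(|f_{\mathbf n}(x)-\mathbf Ef_{\mathbf n}(x)|\ge\tau\epsilon_{\mathbf n}\big)\le2\hat{\mathbf n}^{-c\tau^2},$$

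with $c$ independent of $x$ and $\tau$. Choose $c\tau^2\ge\beta+2$. Since $\sum_{\mathbf n}\hat{\mathbf n}^{-2}<\infty$, a union bound and the Borel–Cantelli lemma control all the centers.

Within each ball, $f_{\mathbf n}$ and $\mathbf Ef_{\mathbf n}$ vary by at most $C\epsilon_{\mathbf n}$, because $K$ is Lipschitz. This proves the uniform bound. Finally,

$$f(\omega)-f(\hat\omega_{\mathbf n})\le2\sup_{\mathcal C}|f_{\mathbf n}-f|+\epsilon_{\mathbf n}\to0,$$

and M1 gives the convergence of $\hat\omega_{\mathbf n}$. □

**Remark 2** In the same notation, the exponential mixing theorem of Dabo-Niang et al. (2010) assumes a local dependence condition and $\hat{\mathbf n}a_{\mathbf n}/(\log\hat{\mathbf n})^{2N+1}\to\infty$, and gives convergence in probability. For images, their fifth power of the logarithm is replaced here by the first.

As an example, let $d$ be the Euclidean distance between $k$ fixed, linearly independent continuous linear scores of the curves, and let $K\not\equiv0$. Suppose that the scores have a uniformly continuous density with a unique maximum. Let $\mathcal C$ consist of the curves whose scores lie in a closed ball containing that maximum, and take $a_{\mathbf n}=h_{\mathbf n}^k\int_{\mathbb R^k}K(|y|)\,dy$. Then M1–M3 hold as soon as $h_{\mathbf n}\to0$ and $\hat{\mathbf n}h_{\mathbf n}^k/\log\hat{\mathbf n}\to\infty$.

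## 4 Conclusion and discussion

For reaction–diffusion systems satisfying H1–H3, the dependence between whole histories in distant regions is controlled by a second-order coefficient of the forcing. The mixing hypothesis of spatial functional statistics can thus be checked from the model, for pixels as well as for continuous windows. The joint density hypothesis typically fails, but inequality (1) makes it unnecessary for the consistency of the kernel mode.

Additive Gaussian forcing is an idealization of bioturbation: it neither preserves positivity nor describes individual burrows. For state-dependent noise we proved only the size-dependent bound of Theorem 3, and we do not know whether (1) holds there with a uniform exponent. Condition M1, which concerns the law of a single curve, remains an assumption. Extending the decoupling inequality to intermittent, non-Gaussian sources would be the natural next step for the biological problem.

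## References

Borell C (2000) Diffusion equations and geometric inequalities. Potential Anal 12:49–71

Boudreau BP (1984) On the equivalence of nonlocal and radial-diffusion models for porewater irrigation. J Mar Res 42:731–735

Boué M, Dupuis P (1998) A variational representation for certain functionals of Brownian motion. Ann Probab 26:1641–1659

Bradley RC (1992) On the spectral density and asymptotic normality of weakly dependent random fields. J Theor Probab 5:355–373

Bradley RC (1993) Equivalent mixing conditions for random fields. Ann Probab 21:1921–1926

Budhiraja A, Dupuis P (2000) A variational representation for positive functionals of infinite dimensional Brownian motion. Probab Math Stat 20:39–61

Chen L, Khoshnevisan D, Nualart D, Pu F (2021) Spatial ergodicity for SPDEs via Poincaré-type inequalities. Electron J Probab 26. arXiv:1907.11553

Chen L, Khoshnevisan D, Nualart D, Pu F (2022) Central limit theorems for parabolic stochastic partial differential equations. Ann Inst H Poincaré Probab Stat 58:1052–1077

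Chen W-K, Dafnis N, Paouris G (2015) Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Adv Math 280:643–689

Chiyonobu T, Kusuoka S (1988) The large deviation principle for hypermixing processes. Probab Theory Relat Fields 78:627–649

Dabo-Niang S, Yao A-F (2013) Kernel spatial density estimation in infinite dimension space. Metrika 76:19–52

Dabo-Niang S, Yao A-F, Pischedda L, Cuny P, Gilbert F (2010) Spatial mode estimation for functional random fields with application to bioturbation problem. Stoch Environ Res Risk Assess 24. doi:10.1007/s00477-009-0339-6

El Machkouri M (2014) Kernel density estimation for stationary random fields. ALEA Lat Am J Probab Math Stat 11. arXiv:1109.2694

Guerra F, Rosen L, Simon B (1975) The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics. Ann Math 101:111–259

Hairer M (2002) Exponential mixing properties of stochastic PDEs through asymptotic coupling. Probab Theory Relat Fields 124:345–380

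Hörmander L (1983) The analysis of linear partial differential operators I. Springer, Berlin

Klein A, Landau LJ, Shucker DS (1982) Decoupling inequalities for stationary Gaussian processes. Ann Probab 10:702–708

Kolmogorov AN, Rozanov YuA (1960) On strong mixing conditions for stationary Gaussian processes. Theory Probab Appl 5:204–208

Koosis P (1988) The logarithmic integral I. Cambridge University Press, Cambridge

Lebeau G, Robbiano L (1995) Contrôle exact de l'équation de la chaleur. Commun Partial Differ Equ 20:335–356

Lehec J (2014) Short probabilistic proof of the Brascamp–Lieb and Barthe theorems. Can Math Bull 57:585–597

Liu W, Röckner M (2015) Stochastic partial differential equations: an introduction. Springer, Cham

Peszat S, Zabczyk J (1997) Stochastic evolution equations with a spatially homogeneous Wiener process. Stoch Process Appl 72:187–204

Peyre R (2010) Tensorizing maximal correlations. arXiv:1004.1602

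Sanz-Solé M, Sarrà M (2002) Hölder continuity for the stochastic heat equation with spatially correlated noise. In: Seminar on stochastic analysis, random fields and applications III. Birkhäuser, Basel, pp 259–268

Tran LT (1990) Kernel density estimation on random fields. J Multivariate Anal 34:37–53
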